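# Two-Way Rectified Flow: Signed Generation Beyond Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed Rectified Flow (Signed RF) targets the signed measure $(1+\alpha)\pi^+-\alpha\pi^-$ with an ODE that is singular where the signed marginal vanishes. It is defined for any source distribution, but the singular set is known to repel trajectories only for Gaussian noise. We show that no other source has this property. For every non-Gaussian source with a $C^1$ density and finite mean, the worst-case probability of hitting the singularity is at least $\min(1,c\alpha)$, with $c>0$ depending on the source. Moreover, for suitable targets, no process with continuous paths, deterministic or stochastic, has the marginals that Signed RF is meant to have. Even with Gaussian noise, one reflow step can destroy the barrier. We then remove these restrictions by letting time run backward in the negative region. The resulting *two-way flow* is a nonsingular ODE that extends the Signed RF sampling law to general sources and couplings, with expected integration time at most $1+2\alpha$.

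## 1 Introduction

Rectified Flow (RF) [3] leaves the source distribution and the coupling to the user. Domain transfer, heavy-tailed generation [4], reflow and minibatch couplings [5] all use this freedom, and RF preserves its marginals for every choice.

Liao, Su, Chen and Liu [1] extend RF to the signed target

$$\pi_1^{\rm sign}=(1+\alpha)\pi_1^+-\alpha\pi_1^-,\qquad \alpha>0.$$

They prove that trajectories never reach the zero set of the signed marginal, and that the sampling density equals the signed density on a reachable region. Their velocity formula makes sense for any source. Their proof uses Tweedie's identity, and hence Gaussian noise drawn independently of the data.

We ask: **which noise distributions can carry negative information?** The answer depends on the direction of time. If samples must move continuously and forward in time, only Gaussians can. If the clock may reverse, every regular source can.

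Sec. 2.1 constructs the two-way flow, Sec. 2.2 describes the results, and Sec. 2.3 gives a guidance form. Sec. 3 treats two examples. Earlier work is discussed in Appendix A, and formal statements and proofs are in Appendix B.

## 2 Method

### 2.1 From Signed Rectified Flow to Two-Way Flow

**Signed Rectified Flow.** Let $(\pi_t^\pm,v_t^\pm)$ be two probability flows with a common source $\pi_0$. The signed marginal and flux are

$$u_t=(1+\alpha)\pi_t^+-\alpha\pi_t^-,\qquad j_t=(1+\alpha)\pi_t^+v_t^+-\alpha\pi_t^-v_t^-.$$

Signed RF solves $\dot Z_t=j_t(Z_t)/u_t(Z_t)$ from a seed $Z_0\sim\pi_0$. We speak of *independent couplings* when each branch is the RF of $tX_1^\pm+(1-t)X_0$ with $X_0$ independent of $X_1^\pm$, as in [1]. A source is *regular* if it has a $C^1$ density and a finite first moment. The positive and negative parts of a function $f$ are written $f_+$ and $f_-$.

**Two-way flow.** The continuity equation says that $B=(u,j)$ is divergence-free in space-time. We make the clock $t$ a state variable and follow this field:

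$$\frac{dt}{d\sigma}=u_t(x),\qquad \frac{dx}{d\sigma}=j_t(x),\qquad (t,x)|_{\sigma=0}=(0,Z_0).\tag{1}$$

While $u>0$, this is a reparametrization of Signed RF. We say that a seed *crashes* if its path meets $\{u=0\}$ at some $t\in(0,1)$. A path cannot reach a rest point of $B$, so $j\ne0$ there and the speed of Signed RF diverges. Eq. (1) remains regular at such a point.

### 2.2 Sampling Behavior Beyond Gaussian Noise

Let $Z_t$ be the position of the two-way path when its clock first reads $t$.

- **The two-way flow rectifies the signed marginal.** For any two sufficiently smooth flows with a common source, almost every path reaches $t=1$. At each $t<1$, $Z_t$ has density $u_t\mathbf 1_{R_t}$ for a set $R_t\subseteq\{u_t>0\}$ (Theorem B.2). By [1, Prop. B.1], this law is a closest probability law to $u_t$ in total variation (TV).

- **Only Gaussian noise prevents crashes.** For a regular source and independent couplings, take the supremum over smooth, compactly supported targets. Then

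$$\sup_{\pi_1^\pm}\ \mathbb P(\text{crash})\quad\begin{cases}=0&\text{if }\pi_0\text{ is Gaussian},\\ \ge\min(1,c\alpha)&\text{otherwise},\end{cases}\tag{2}$$

  where $c=c(\pi_0)>0$ (Proposition B.3 and Theorem B.5). However close the source is to a Gaussian, the supremum equals one beyond a finite value of $\alpha$.

- **No continuous sampler can replace Signed RF.** For every non-Gaussian source with finite mean and every $\alpha>0$, there are targets for which no continuous-path process has TV-optimal marginals at all times (Theorem B.6). This covers all guidance rules, clipping schemes and Langevin corrections. The process $Z_t$ escapes the obstruction because it jumps over each excursion into the past.

**The physical picture.** In the charged-particle interpretation of [1], the zero set creates positive–negative pairs as time advances. For other sources it can also destroy pairs, and a crash is the annihilation of a source particle. The two-way flow then follows the negative partner back to the event that created it, and continues with the positive particle born there. Mass from the buffer region thus replaces the lost sample.

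**Leaking walls.** With Gaussian noise, the flux is a linear combination of $u$ and $\nabla u$, so it vanishes wherever a nonnegative $u$ touches zero. We show that this property characterizes the Gaussian. Every other source admits a thin negative wall that passes more mass than it contains, and no continuous particle can carry that mass across. Two distant negative bumps then steer nearly all seeds into the wall.

### 2.3 Two-Way Flow in Practice

Put $W=(1+\alpha)\pi^++\alpha\pi^-$ and $q=\alpha\pi^-/W\in[0,1]$. In the parameter $d\tau=W\,d\sigma$, Eq. (1) becomes

$$\frac{dt}{d\tau}=1-2q,\qquad \frac{dx}{d\tau}=(1-q)\,v^+-q\,v^-.\tag{3}$$

This uses the same inputs as Signed RF: the two velocities and the ratio $\pi^-/\pi^+$. All coefficients are bounded by one, so no guidance cap is needed. Theorem B.2(a), with $h=W$ and $h=u_-$, gives

$$\mathbb E[\text{duration in }\tau]\le1+2\alpha,\qquad \mathbb E[\text{backward travel of the clock}]\le\int_0^1\!\!\int(u_t)_-\,dx\,dt\le\alpha.$$

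## 3 Examples

**One reflow step breaks the barrier.** Let $\pi_0=\mathcal N(0,I)$ and $\pi_1^\pm=\mathcal N(m_\pm,\omega_\pm^2I)$, with $m_+\ne m_-$ and $0<\omega_-<\omega_+$. Suppose the signed target is negative somewhere. The RF maps are $z\mapsto m_\pm+\omega_\pm z$. After one reflow, the branches are straight, with

$$\pi_t^\pm=\mathcal N(tm_\pm,s_\pm^2I),\qquad v_t^\pm(x)=\frac{x-z_\pm}t,\qquad s_\pm=1-t+t\omega_\pm,\qquad z_\pm=\frac{x-tm_\pm}{s_\pm}.$$

For $t>0$, the ratio $\pi_t^-/\pi_t^+$ has a unique maximizer, determined by $z_+/s_+=z_-/s_-$. Its maximum is

$$\Big(\frac{s_+}{s_-}\Big)^d\exp\frac{t\,|m_+-m_-|^2}{2(\omega_+-\omega_-)(s_++s_-)},$$

which increases strictly from $1$. The negative region is therefore born at a single point $(t_0,x_0)$ with $0<t_0<1$.

If $v^+=v^-$ there, then $z_+=z_-$. Since $s_+\ne s_-$, both vanish, which forces $m_+=m_-$. Hence $j=\alpha\pi^-(v^+-v^-)\ne0$ at the birth point, and Signed RF crashes with positive probability by Proposition B.7.

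**Exact subtraction.** Suppose $\pi_1^+=(1-w)\rho+w\pi_1^-$ with $0<w<1$, and take $\alpha=w/(1-w)$. The signed target is then the probability law $\rho$. If the branches use different couplings, $u_t$ may still be negative at intermediate times. By Theorem B.2(d), the two-way flow outputs exactly $\rho$, provided the branch densities converge in $L^1$ as $t\to1$.

## 4 Conclusion

The exclusion barrier of Signed RF characterizes Gaussian noise. Its sampling law is more general, and holds for any smooth pair of flows once the clock may reverse.

Our lower bounds are worst-case over targets, and $c$ is not explicit. We assume exact density ratios and exact integration, and report no experiments. We do not know whether the linear dependence on small $\alpha$ in Eq. (2) is optimal.

## A Related Work

**Signed targets.** The sampling theorem of [1] assumes a Gaussian source, independent couplings, and two conditions on trajectories. It is invoked under the same assumptions in [2]. Theorem B.2 needs none of these, and builds on the Jacobian argument of [1].

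Signed mixtures can also be handled by rejection at the terminal time [6], with at most $1+\alpha$ expected proposals. We claim no speedup over rejection. The two-way flow instead continues the Signed RF dynamics deterministically and gives the rectified law at every time.

**Scale-space uniqueness.** The closest precedents for Eq. (2) are [7, 8]. Under regularity assumptions, they show that only Gaussian smoothing never creates zero crossings as the scale grows. In one dimension, Signed RF trajectories are level curves of a smoothed distribution function, so those theorems suggest that other kernels produce turning points.

They do not show that such points are reached from the source, and they do not constrain other samplers. We show that turning points can capture almost all seeds, in every dimension, and that all continuous processes are obstructed. Step 1 of Lemma B.4 is related to Stein's characterization of the Gaussian and to Courrège's use of the maximum principle to identify generators.

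**Field lines and time reversal.** Reading negative particles as moving backward in time is due to Stueckelberg and Feynman [9]. Random worldlines of currents with sign-changing density are studied in [10], and flux bounds for almost-sure existence appear in [11]. The involution principle [12] is a discrete counterpart. Electrostatic field matching [13] follows possibly backward-oriented field lines between two probability laws. Theorem B.2 applies these flux-tube ideas to signed generation. Our main new results are Theorems B.5 and B.6, which show that forward motion cannot suffice.

## B Proofs and Additional Derivations

**Assumption B.1 (Regular branches).** For $0\le t<1$, the $\pi_t^\pm$ are probability densities, with $\pi_0^\pm=\pi_0$. The functions $\pi^\pm$ and $\pi^\pm v^\pm$ satisfy the continuity equation and have $C^1$ extensions to $(-\infty,1)\times\mathbb R^d$. Finally, $\int_0^1\!\int\pi_t^\pm|v_t^\pm|\,dx\,dt<\infty$.

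This holds for independent couplings with a regular source and compactly supported targets. Indeed, with $\mu=\pi_1^{\rm sign}$ and $z=(x-ty)/(1-t)$,

$$(u_t,j_t)(x)=(1-t)^{-d}\int(1,\,y-z)\,\pi_0(z)\,\mu(dy),\tag{4}$$

and likewise for each branch.

Let $\mathbb S=(0,1)\times\mathbb R^d$. For a seed $z$ with $\pi_0(z)>0$, let $\gamma_z$ solve Eq. (1), and let $(0,\zeta(z))$ be the maximal interval on which it exists and lies in $\mathbb S$.

**Theorem B.2 (Sampling law of the two-way flow).** *Under Assumption B.1, with $z\sim\pi_0$:*

*(a) $\mathbb E\int_0^\zeta h(\gamma_z(\sigma))\,d\sigma\le\int_{\mathbb S}h$ for every measurable $h\ge0$.*

*(b) Almost surely, $\gamma_z(\sigma)$ converges to a point $(1,Z_1)$ as $\sigma\uparrow\zeta$.*

*(c) For each $s\in(0,1)$, $Z_s$ has density $u_s\mathbf 1_{R_s}$ for an open set $R_s\subseteq\{u_s>0\}$.*

*(d) If the couplings are independent, or if $u_s\to\pi_1^{\rm sign}$ in $L^1$, then $\mathrm{Law}(Z_1)\le(\pi_1^{\rm sign})_+$.*

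*Proof.* (a) Consider $\Psi(\sigma,z)=\gamma_z(\sigma)$ on the open set $\{\pi_0(z)>0,\ 0<\sigma<\zeta(z)\}$. It is injective, since following a path backward to its first visit to $t=0$ recovers $(\sigma,z)$. As $\operatorname{div}B=0$, Liouville's formula gives $\det D\Psi=\pi_0(z)$. By a change of variables, the expectation equals the integral of $h$ over the image of $\Psi$.

Next fix $s\in[0,1)$. We claim that almost no path reaches, at a finite $\sigma\le\zeta$, a point $(s,x)$ with $u_s(x)=0$. Let $\Theta(\sigma,x)$ be the backward flow from $(s,x)$. Along arcs in $[0,1)\times\mathbb R^d$, Liouville's formula gives $|\det D\Theta|=|u_s(x)|$. All earlier points of such a path are therefore critical values of $\Theta$. These form a null set by Sard's theorem for $C^1$ maps between equal dimensions. Applying (a) to its indicator proves the claim.

(b) With $h=|B|$, part (a) shows that almost every path has finite length, and hence a limit in $[0,1]\times\mathbb R^d$. With $h=e^{-|x|^2}$, it then shows that $\zeta<\infty$. The limit cannot lie in $\mathbb S$, where the solution could be continued. If it is $(0,x)$, then $u_0(x)=dt/d\sigma\le0$, so $u_0(x)=0$. The claim excludes this almost surely.

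(c) By (b) and the claim, almost every path first reaches time $s$ at a point with $u_s>0$. By the implicit function theorem, such seeds form an open set, on which the arrival parameter $\sigma_s(z)$ is $C^1$. The map $Z_s$ is injective there because $\Psi$ is. Differentiating $\Psi(\sigma_s(z),z)=(s,Z_s(z))$ adds multiples of $\partial_\sigma\Psi=B$ to the columns $\partial_z\Psi$. This preserves the determinant, so

$$\pi_0(z)=u_s(Z_s(z))\det DZ_s(z).$$

A change of variables proves (c), with $R_s$ the image of $Z_s$.

(d) By (b), $Z_s\to Z_1$ almost surely. For bounded continuous $\varphi\ge0$, it follows that $\mathbb E\varphi(Z_1)\le\liminf_{s\to1}\int\varphi\,(u_s)_+$. This settles the $L^1$ case. For independent couplings, Eq. (4) bounds $(u_s)_+$ by the RF marginal of $\mu_+$, which converges weakly to $\mu_+$. ∎

By (b), almost every seed either crashes or *survives*, meaning that its Signed RF trajectory exists in $\{u>0\}$ on all of $[0,1)$. On the survival event this trajectory is $Z_t$, so its marginals are bounded by $(u_t)_+$.

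**Proposition B.3 (Gaussian sources never crash).** *Under Assumption B.1, if $\pi_0=\mathcal N(m,\Sigma)$ and the couplings are independent, then no seed crashes.*

*Proof.* In Eq. (4), use $y-z=(x-z)/t$ and $z\pi_0=m\pi_0-\Sigma\nabla\pi_0$. As in [1], this gives $t\,j=(x-m)u+(1-t)\Sigma\nabla u$. Along Eq. (1),

$$\frac{du}{d\sigma}=u\Big(\partial_tu+\frac{(x-m)\cdot\nabla u}t\Big)+\frac{1-t}t\,\nabla u^\top\Sigma\nabla u.$$

On a compact arc in $\mathbb S$, the right side is at least $-C|u|$. Since $u>0$ for small $\sigma$, Grönwall's inequality keeps it positive. ∎

**Scale coordinates.** Through Theorem B.6, the couplings are independent and $\pi_0$ is non-Gaussian with finite mean. Some projection of $\pi_0$ is non-Gaussian. After a rotation, we write $X_0=(X,X')$ with $X$ real and non-Gaussian. Constants count as Gaussian.

Any $\mu\in C_c^\infty$ with $\int\mu=1$ and $\int\mu_-<\alpha$ is a signed target with smooth, compactly supported branches: choose $\pi_1^-$ with $\alpha\pi_1^-\ge\mu_-$. Set $r=(1-t)/t$ and $Y_r=Z_t/t$. In these coordinates, the signed marginal, the flux and the Signed RF ODE are

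$$U_r(y)=\mathbb E\,\mu(y-rX_0),\qquad \mathcal J_r(y)=\mathbb E[X_0\,\mu(y-rX_0)],\qquad \frac{dY_r}{dr}=\frac{\mathcal J_r(Y_r)}{U_r(Y_r)}.$$

For functions on $\mathbb R$, write $P_rf(y)=\mathbb Ef(y-rX)$ and $J_rf(y)=\mathbb E[Xf(y-rX)]$. Then

$$\partial_r\int_{-\infty}^yP_rf=-J_rf(y).\tag{5}$$

**Lemma B.4 (A leaking wall).** *There are $f\in C_c^\infty(\mathbb R)$ with $\int f=1$, scales $a,b>0$, and $\eta\ge0$ with the following properties. Here $I$ is the closed interval between $a$ and $b$, and $H_r=\int_{-\infty}^0P_rf$.*

1. *$P_rf(0)<0$ for all $r\in I$.*
2. *$\int(P_af)_-\le\eta$ and $\int(P_bf)_-\le\eta$.*
3. *$\kappa:=H_a-H_b-2\eta>0$.*

*Proof. Step 1: nonzero flux at a double zero.* Let $\phi(\xi)=\mathbb Ee^{i\xi X}$. It is $C^1$ and has no zeros on some interval $(-2\xi_0,2\xi_0)$. On that interval, put

$$\psi=-i\phi'/\phi,\qquad \Delta_h\psi(\xi)=\psi(\xi+h)-2\psi(\xi)+\psi(\xi-h).$$

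Suppose $\Delta_h\psi(\xi)=0$ whenever $0<|h|,|\xi|<\xi_0$. Being continuous, $\psi$ is then affine near zero, so $\phi$ agrees there with a Gaussian characteristic function. Hence $X$ has Gaussian moments and is Gaussian, a contradiction. Fix such $h,\xi$ with $\Delta_h\psi(\xi)\ne0$.

We use the convention $w(y)=\int\hat w(p)e^{-ipy}\,dp$. Take a Schwartz function $k\ge0$ with $k(0)=1$ and $\hat k$ compactly supported, and set

$$w(y)=(1-\cos hy)\,\big(1+\cos(\xi y+\vartheta)\big)\,k(\varepsilon y).$$

Then $w(0)=0$, and $w>0$ almost everywhere by analyticity. For small $\varepsilon$, $\hat w$ is supported in $(-2\xi_0,2\xi_0)$.

Define the real, smooth function $f_0$ by $\hat f_0=\hat w/\phi\in C_c^1$. Both $f_0$ and $f_0'$ vanish at infinity. By Plancherel's theorem, their products with $1+|y|$ lie in $L^2$, so both are integrable. We have $P_1f_0=w$, and as $\varepsilon\to0$,

$$J_1f_0(0)=\int\psi\,\hat w\ \longrightarrow\ -\tfrac12\Delta_h\psi(0)-\tfrac14e^{-i\vartheta}\Delta_h\psi(\xi)-\tfrac14e^{i\vartheta}\Delta_h\psi(-\xi).$$

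The limit is a nonzero trigonometric polynomial in $\vartheta$. We can therefore fix $\vartheta$ and $\varepsilon$ with $J_1f_0(0)\ne0$.

*Step 2: lowering the zero.* Let $n$ be the standard normal density and put $f_\delta=f_0-K\delta n$, for $0<\delta\le1$. We have $|P_rf_0(0)|\le|r-1|\,\mathbb E|X|\,\|f_0'\|_\infty$ and $\inf_{1\le r\le2}P_rn(0)>0$. A large fixed $K$ thus gives $P_rf_\delta(0)<0$ for all $r\in[1,1+\delta]$. By Eq. (5),

$$\int_{-\infty}^0(P_{1+\delta}f_\delta-P_1f_\delta)=-\delta J_1f_0(0)+o(\delta).$$

Since $f_0'\in L^1$ and $\mathbb E|X|<\infty$, the map $r\mapsto P_rf_0$ is differentiable in $L^1$. Each of $P_1f_\delta$ and $P_{1+\delta}f_\delta$ therefore has the form $w+\delta w_1+o(\delta)$ in $L^1$, for some fixed $w_1\in L^1$. Now $\delta^{-1}(w+\delta w_1)_-\le|w_1|$, and the left side tends to zero wherever $w>0$. By dominated convergence, both negative masses are $o(\delta)$.

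For small $\delta$, properties 1–3 follow, with $a,b$ equal to $1,1+\delta$ in the appropriate order and $\eta$ the larger negative mass. They persist under small perturbations in $L^1\cap L^\infty$, and $\int f_\delta\to\int w>0$. A smooth cutoff and a normalization give $f$. ∎

Note that

$$\int_{-\infty}^0(P_bf)_+\le H_b+\eta,\qquad \int_0^\infty(P_af)_+\le1-H_a+\eta.\tag{6}$$

The right sides are therefore nonnegative, and they sum to $1-\kappa$. We set $c=\kappa/\|f\|_1$.

**Wide targets.** To pass to dimension $d$, take $\nu\in C_c^\infty(\mathbb R)$ and $g\in C_c^\infty(\mathbb R^{d-1})$, and let $g_L=L^{1-d}g(\cdot/L)$. For $\mu=\nu\otimes g_L$, as $L\to\infty$,

$$L^{d-1}(U_r,\mathcal J_r^1)(y^1,Ly')\ \longrightarrow\ (P_r\nu,J_r\nu)(y^1)\,g(y')\tag{7}$$

in $L^1\cap L^\infty$, uniformly for bounded $r$. Indeed, the difference is $\mathbb E\big[(1,X)\,\nu(y^1-rX)\,(g(y'-rX'/L)-g(y'))\big]$, and dominated convergence applies.

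Below, $g$ is a probability density that is positive exactly on the open unit ball. When $d=1$, all transverse factors are omitted. We also fix a probability density $\beta\in C_c^\infty(\mathbb R)$ with $\inf_{r\in I}P_r\beta(0)>0$, and write $\beta_\Lambda=\beta(\cdot-\Lambda)$.

**Theorem B.5 (Every other source crashes).** *Let $\pi_0$ be regular and non-Gaussian. For all $\alpha,\varepsilon>0$, there are smooth, compactly supported targets for which Signed RF with independent couplings crashes with probability at least $\min(1,c\alpha)-\varepsilon$.*

*Proof.* Put $\theta=\min(1,c\alpha)$. It suffices to prove the bound $\theta-9\varepsilon$ for small $\varepsilon$.

*Step 1: steering the quantiles.* Define

$$\nu=\frac\theta\kappa\Big[f-(H_b+\eta)\beta_{-\Lambda}-(1-H_a+\eta)\beta_\Lambda\Big]+(1-\theta)\beta_\Lambda,\qquad F_r(y)=\int_{-\infty}^yP_r\nu.$$

The bracket has mass $\kappa$, so $\int\nu=1$. Also, $\int\nu_-\le\frac\theta\kappa(\int f_-+1-\kappa)<\theta/c\le\alpha$. We claim that for large $\Lambda$,

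$$P_r\nu(0)<0\ \text{ for }r\in I,\qquad F_b<\varepsilon\ \text{ on }(-\infty,0],\qquad F_a>\theta-\varepsilon\ \text{ on }[0,\infty).\tag{8}$$

The first assertion holds because $P_r\beta_{\pm\Lambda}(0)\to0$ uniformly on $I$.

For the second, the terms in $\beta_\Lambda$ contribute $o(1)$, uniformly in $y\le0$. If $y\le-\Lambda/2$, then $f$ contributes $o(1)$ and the remaining term is nonpositive. If $-\Lambda/2\le y\le0$, then $\int_{-\infty}^yP_b\beta_{-\Lambda}=1-o(1)$, so that term offsets the contribution of $f$ by Eq. (6).

The mirror argument shows that $P_a$ applied to the bracket has mass at most $o(1)$ on $[y,\infty)$, uniformly in $y\ge0$. This gives the third assertion. Fix such a $\Lambda$.

*Step 2: the quantile is nearly conserved.* Let $p_R$ be the density of $RX$. By continuity of translation in $L^1$, we can fix $R>\max(a,b)$ with $\|P_R\nu-p_R\|_1\le\varepsilon$. Fix also $\delta\in(0,\frac12)$ with $\|\nu\|_1\int_{|y'|>1-2\delta}g\le\varepsilon$.

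Take $\mu=\nu\otimes g_L$. Let $\mathcal E$ be the survival event, and on it define $\ell_r=F_r(Y_r^1)$. The law of $Y_r$ restricted to $\mathcal E$ is at most $(U_r)_+$. We bound three subevents of $\mathcal E$ as $L\to\infty$.

- *$\mathcal E_1$: $\ell_R\notin[2\varepsilon,\theta-2\varepsilon]$.* The function $F_R$ is within $\varepsilon$ of the distribution function of $p_R$. The set $\{F_R\notin[2\varepsilon,\theta-2\varepsilon]\}$ therefore has $p_R$-measure at most $1-\theta+6\varepsilon$. By Eq. (7), $\mathbb P(\mathcal E_1)\le1-\theta+7\varepsilon+o(1)$.

- *$\mathcal E_2$: $\sup_{0<r\le R}|\ell_r-\ell_R|>\varepsilon$.* By Eq. (5), $d\ell_r/dr=(P_r\nu\,\mathcal J_r^1-J_r\nu\,U_r)/U_r$. Markov's inequality gives
$$\mathbb P(\mathcal E_2)\le\frac1\varepsilon\int_0^R\!\!\int\big|P_r\nu\,\mathcal J_r^1-J_r\nu\,U_r\big|\,dy\,dr.$$
This is $o(1)$, because $P_r\nu$ and $J_r\nu$ are bounded and the two limits from Eq. (7) cancel.

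- *$\mathcal E_3$: $\sup_{0<r\le R}|Y_r'|>(1-\delta)L$.* By Eq. (7), $\mathbb P(\mathcal E,\,|Y_R'|>(1-2\delta)L)\le\varepsilon+o(1)$. The expected transverse path length on $\mathcal E$ is at most $\int_0^R\|\mathcal J_r\|_1\,dr\le R\|\nu\|_1\mathbb E|X_0|$, which does not depend on $L$. Thus $\mathbb P(\mathcal E_3)\le\varepsilon+o(1)$.

*Step 3: the remaining paths meet the wall.* On $\mathcal E\setminus(\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3)$, both $\ell_a$ and $\ell_b$ lie in $[\varepsilon,\theta-\varepsilon]$. Eq. (8) gives $Y_a^1<0<Y_b^1$. At some $r\in I$ we then have $Y_r^1=0$ and $|Y_r'|\le(1-\delta)L$. For large $L$, Eqs. (7) and (8) give $U_r(Y_r)<0$, contradicting survival. Hence $\mathbb P(\mathcal E)\le1-\theta+8\varepsilon+o(1)$. ∎

For any process $\tilde Z$, define its *excess* at time $t$ by

$$e_t=\sup_A\Big[\mathbb P(\tilde Z_t\in A)-\int_A(u_t)_+\Big]=\mathrm{TV}\big(\mathrm{Law}(\tilde Z_t),u_t\big)-\int(u_t)_-.$$

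It vanishes exactly when the marginal is TV-optimal.

**Theorem B.6 (No continuous rectification).** *Let $\pi_0$ be any non-Gaussian law with finite mean, and use independent couplings. There are $t_a,t_b\in(0,1)$ with the following property. For every $\alpha>0$, there are smooth, compactly supported targets such that every process $\tilde Z$ with continuous paths satisfies*

$$\mathbb P\big(u_t(\tilde Z_t)<0\text{ for some }t\in(0,1)\big)+e_{t_a}+e_{t_b}\ \ge\ \tfrac c2\min(1,\alpha).$$

*In particular, no such process is TV-optimal at all times.*

*Proof.* Let $t_a,t_b$ correspond to the scales $a,b$. We close the wall into a bounded cell, so that paths cannot go around it.

Take a probability density $\tilde g\in C_c^\infty(\mathbb R^{d-1})$ that is positive on the closed unit ball. Choose $\Lambda$ so large that

$$\int_{-\infty}^{-\Lambda}|P_af|<\frac\kappa8,\qquad |P_rf(-\Lambda)|\,g(y')<\frac\kappa8\,P_r\beta(0)\,\tilde g(y')\quad\text{for }r\in I,\ |y'|\le1.$$

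Choose a probability density $\chi\in C_c^\infty(\mathbb R)$ with $\chi\ge\frac12\beta_{-\Lambda}$ and with $P_r\chi>0$ on $[-\Lambda,0]$ for all $r\in I$. Set

$$\nu_L=f\otimes g_L-\tfrac\kappa4\,\chi\otimes\tilde g_L,\qquad D=(-\Lambda,0)\times\{|y'|<L\}.$$

By Eq. (7), the rescaled marginal of $\nu_L$ tends to $P_rf\otimes g-\frac\kappa4P_r\chi\otimes\tilde g$. For $r\in I$, this limit is negative on every face of the rescaled cell. On $y^1=0$ this follows from Lemma B.4, on $y^1=-\Lambda$ from the choice of $\Lambda$, and on $|y'|=1$ from $g=0$.

For a signed function $\mu$ with marginals $U_r$, define

$$\operatorname{cap}(\mu)=\int_D(U_b)_++\int_{D^c}(U_a)_+.$$

This is sublinear in $\mu$. By Eqs. (6) and (7), we can fix $L$ so that $\operatorname{cap}(\nu_L)<1-7\kappa/8$ and the marginal of $\nu_L$ is negative on $\partial D$ throughout $I$.

Let $\theta=\min(1,\alpha/\|f\|_1)$, and let $\rho$ be a smooth, compactly supported probability density. Put

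$$\mu=\theta\nu_L+(1-\theta+\theta\kappa/4)\,\rho.$$

Then $\int\mu=1$ and $\int\mu_-\le\theta(\int f_-+\kappa/4)<\alpha$. Translate $\rho$ far away. Its marginals tend to zero on $\overline D$, uniformly in $r\in I$, and $\operatorname{cap}(\rho)\le1+o(1)$. We can therefore arrange that $U_r<0$ on $\partial D$ for all $r\in I$, and that $\operatorname{cap}(\mu)\le1-\theta\kappa/2$.

If a continuous path $\tilde Y_r=\tilde Z_t/t$ avoids the negative region, it cannot cross $\partial D$ during $I$. It then satisfies $\tilde Y_b\in D$ or $\tilde Y_a\notin D$. The probability of avoidance is thus at most $\operatorname{cap}(\mu)+e_{t_a}+e_{t_b}$. Since $\theta\kappa\ge c\min(1,\alpha)$, the inequality follows.

Finally, suppose $e_t=0$ for all $t$. Almost surely, the path avoids the open set $\{u<0\}$ at all rational times, and hence at all times. This contradicts the inequality. ∎

We now return to general branches.

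**Proposition B.7 (Crashes at the birth of negativity).** *Under Assumption B.1, suppose $u_t>0$ everywhere for $t<t_0$, where $0<t_0<1$. Let $x_0$ be an isolated zero of $u_{t_0}$, with $(t_0,x_0)$ in the closure of $\{u<0\}$. If $j_{t_0}(x_0)\ne0$, then Signed RF crashes with positive probability.*

*Proof.* Write the backward orbit of $B$ from $(t_0,x_0)$ as $(t_0-\tau(\sigma),x(\sigma))$. For small $\sigma>0$ we have $x(\sigma)\ne x_0$, and so $u_{t_0}(x(\sigma))>0$. Therefore

$$\tau'=u_{t_0-\tau}(x)>-C|\tau|,\qquad \tau(0)=0.$$

By comparison, $\tau\ge0$. Then $(e^{C\sigma}\tau)'>0$, so $\tau(\sigma)>0$.

Flowing backward by one such $\sigma$ maps a neighborhood $N$ of $(t_0,x_0)$ into $\{0<t<t_0\}$, along arcs in $\mathbb S$. The image of $N\cap\{u<0\}$ is open and nonempty, so it has a nonempty open slice $O$ at some time $s<t_0$. Since $u_s$ is a probability density, Theorem B.2(c) gives $Z_s\sim u_s$, and $\mathbb P(Z_s\in O)>0$. Each of these paths goes on to enter $\{u<0\}$, so its seed crashes. ∎
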